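\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\mmm}{\hat{\mu}_n}
\newcommand{\sR}{{\mathbb R}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calM}{{\mathcal M}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\JJ}{{\mathbb J}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\LL}{{\mathbb L}}
\newcommand{\bS}{{\mathbb S}}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\title[Large deviations among ground states]
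{Large deviations among the ground states of a symmetric interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{large deviations, symmetric interaction, ground states, Newton polygon}
\subjclass[2020]{Primary: 60F10; Secondary: 60K35, 41A60}

\begin{document}
\begin{abstract}
Bryc found the large deviations, in the scale $n^2$, of the joint empirical measure of $2n$ real variables with density proportional to $\prod_{i,j}g(x_i,y_j)$. His rate function can have a continuum of zeros, and we study how these compete. For a confining kernel $g$ which is $C^\infty$ near its maxima, we prove a second large deviation principle in the scale $n\log n$. Its rate function is a linear program built from Newton polygons. If $g$ is real analytic near its maxima, we prove a third principle in the scale $n$. Examples show that finitely many derivatives do not suffice for the second principle, and that $C^\infty$ does not suffice for the third.
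\end{abstract}
\maketitle

\section{Introduction}
\subsection{}
For a mean-field system of $n$ particles at inverse temperature of order $n^2$, the empirical measure typically satisfies the large deviation principle in the scale $n^2$, with the excess energy as the rate function. See Ben Arous \& Guionnet \cite{BG} for random matrices, and \cite{Berman,CGZ,DLR} for general interactions. When the energy has a unique minimizer, this gives a law of large numbers, and for logarithmic and Riesz gases much is known about the next orders \cite{BGK,LS}.

Bryc \cite{Bryc} proved such a principle for two families of particles which interact only with each other. His energy is bilinear, so it is minimized by every product measure carried by the minima of the interaction. There may be a continuum of these ground states, and the scale $n^2$ does not distinguish between them.

In a fixed dimension, ties between minima are resolved by Laplace's method. See Hwang \cite{Hwang} and, for degenerate minima, Varchenko \cite{Varchenko}, Athreya \& Hwang \cite{AH}, and Bras \cite{Bras}. In statistical physics, the selection of ground states by entropy is called order by disorder \cite{Villain}.

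\subsection{}
We ask which ground states Bryc's system prefers, and how unlikely the others are. This does not seem to have been considered before. For analytic interactions the answer consists of two further large deviation principles for the same empirical measures, in the scales $n\log n$ and $n$. Each rate function is finite exactly where the previous one vanishes. The scale $n\log n$ requires only $C^\infty$ smoothness. The minima may be degenerate and need not be isolated. The resulting rule can be the opposite of the one given by Laplace's method, see Remark \ref{R-Laplace}.

Several of our tools come from elsewhere. Newton polygons in coordinates which respect a product structure govern the oscillatory and sublevel set operators of Phong \& Stein \cite{PS} and Phong, Stein \& Sturm \cite{PSS}. Our use of divided differences follows Carbery, Christ \& Wright \cite{CCW}. The reduction to a free energy combines the covering idea of Chatterjee \& Dembo \cite{CD} with an entropy argument of Csisz\'ar \cite{Csiszar}. For the relation between large deviations and $\Gamma$-convergence, including a second order Sanov theorem for independent variables, see Mariani \cite{Mariani}.

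The main step here is a compactness result for analytic interactions. A state of nearly minimal free energy forms a single cluster at each limiting atom, and all the clusters of one family have comparable widths.

\subsection{}
Throughout, $g:\sR^2\to[0,\infty)$ is continuous and not identically zero, and $k=-\log g$ takes values in $(-\infty,\infty]$. By a confining kernel we mean one which satisfies the next two assumptions.

\begin{Assumption}\label{A1}
$M:=\iint\sqrt{g(x,y)}\,dxdy<\infty$.
\end{Assumption}
\begin{Assumption}\label{A2}
The set $\{k\le t\}$ is compact for every real $t$.
\end{Assumption}

Put
$$f(\xx,\yy)=\prod_{i,j=1}^n g(x_i,y_j),\qquad Z_n=\int_{\sR^{2n}}f\,d\xx d\yy,\qquad
\mmm=\frac1{n^2}\sum_{i,j=1}^n\delta_{(x_i,y_j)}.$$
We give $(\xx,\yy)$ the density $f/Z_n$, and view $\mmm$ as a random element of the space $\calP(\sR^2)$ of probability measures with the weak topology.

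Multiplying $g$ by a constant does not change the law of $\mmm$, so \emph{we normalize $\min k=0$}. Without this normalization, $\log Z_n$ has the additional term $-n^2\min k$. Let $\calM=\{k=0\}$, and let $\calG$ be the set of product probability measures $\nu_1\otimes\nu_2$ carried by $\calM$. Both sets are compact. We call the elements of $\calG$ ground states. They are the zeros of the rate function in \cite[Theorem 1]{Bryc}.

\begin{Assumption}\label{A3}
$k$ is $C^\infty$ in a neighborhood of $\calM$.
\end{Assumption}

For $(a,b)\in\calM$ let
$$\calN(a,b)=\{(r,s):\ \partial_x^r\partial_y^sk(a,b)\neq0\}.$$
All its elements have $r+s\ge2$. The Newton polygon at $(a,b)$ is the convex hull of $\calN(a,b)+[0,\infty)^2$. The Newton distance $d(a,b)\in[1,\infty]$ is the least $t$ such that $(t,t)$ lies in this polygon. It is infinite if $\calN(a,b)$ is empty.

The polygon has finitely many vertices, and the corresponding derivatives stay nonzero nearby. Hence $d(x,y)\le d(a,b)$ near $(a,b)$, and by compactness we may define
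$$d=\max_{(a,b)\in\calM}d(a,b),\qquad \lambda=1/d\in[0,1].$$

For $\mu=\nu_1\otimes\nu_2\in\calG$, call a pair of Borel functions $\alpha_1,\alpha_2:\sR\to[0,1]$ admissible if for $\mu$-almost every $(x,y)$
\begin{equation}\label{adm}
r\alpha_1(x)+s\alpha_2(y)\ge1\quad\text{for all }(r,s)\in\calN(x,y).
\end{equation}
Define
$$\LL(\mu)=\inf\left\{\int\alpha_1\,d\nu_1+\int\alpha_2\,d\nu_2:\ (\alpha_1,\alpha_2)\text{ is admissible}\right\},$$
and set $\LL=\infty$ outside $\calG$. The pair $(1/2,1/2)$ is admissible, so $\LL\le1$ on $\calG$. Inequality \eqref{adm} extends to the whole polygon, so it implies
\begin{equation}\label{sum}
\alpha_1(x)+\alpha_2(y)\ge1/d(x,y).
\end{equation}
A supporting line of the polygon at its diagonal boundary point now shows that $\LL(\delta_{(a,b)})=1/d(a,b)$. Therefore $\min\LL=\lambda$.

\begin{Theorem}\label{T1}
Under Assumptions \ref{A1}, \ref{A2}, and \ref{A3},
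$$\log Z_n=-\lambda n\log n+o(n\log n),$$
and $\{\mmm\}$ satisfies the large deviation principle in the scale $n\log n$ with the rate function $\LL-\lambda$.
\end{Theorem}

\begin{Remark}\label{R-Laplace}
Suppose that $k$ has exactly two minima, with the local forms $(y-x)^2+x^{100}$ and $x^2+y^4$. The corresponding parts of $\{k\le\eps\}$ have areas of order $\eps^{0.51}$ and $\eps^{0.75}$. Thus the probability density proportional to $e^{-nk}$ on $\sR^2$ concentrates at the first minimum. The Newton distances are $1$ and $4/3$, so $\mmm$ concentrates at the second.
\end{Remark}

\begin{Remark}
The functional $\LL$ is not bilinear. For $k=(x^2+y^4)(y-1)^2+x^4$ the ground states are $\mu_q=\delta_0\otimes(q\delta_0+(1-q)\delta_1)$. Here $\LL(\mu_0)=3/4$, while $\LL(\mu_q)=1-q/4$ for $0<q\le1$. Each of the two minima is optimal in this scale, but no proper mixture of them is.
\end{Remark}

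\subsection{}
To compare the minimizers of $\LL$ we need more regularity.

\begin{Assumption}\label{A4}
$k$ is real analytic in a neighborhood of $\calM$.
\end{Assumption}

By Lemma \ref{L-type} below, $d$ is then finite and rational, and every ground state has the form
\begin{equation}\label{atoms}
\mu=\Big(\sum_ip_i\delta_{a_i}\Big)\otimes\Big(\sum_jq_j\delta_{b_j}\Big),
\end{equation}
where each factor has finitely many distinct atoms with positive weights.

\begin{Definition}
A system of polynomials $(P_{ij})$ is tangent to $k$ at the ground state \eqref{atoms} if there are sequences $\xi_i\to a_i$, $\eta_j\to b_j$, $\sigma\to0+$, $\tau\to0+$ along which, for all $i,j$,
\begin{equation}\label{tangent}
(\sigma\tau)^{-d}\,k(\xi_i+\sigma u,\eta_j+\tau v)\to P_{ij}(u,v)
\end{equation}
locally uniformly, together with all derivatives.
\end{Definition}

Write $H(\rho)=\int\phi\log\phi$ if the probability measure $\rho$ has a density $\phi$, and $H(\rho)=\infty$ if it has none. Let $\calP_0$ be the set of probability measures on $\sR$ with a bounded, compactly supported density. For the ground state \eqref{atoms} define
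\begin{multline}\label{S}
\bS(\mu)=\inf\Big\{\sum_ip_i\big(\log p_i+H(\rho_i)\big)+\sum_jq_j\big(\log q_j+H(\omega_j)\big)\\
+\sum_{i,j}p_iq_j\iint P_{ij}\,d\rho_id\omega_j\Big\}.
\end{multline}
The infimum runs over all tangent systems and all $\rho_i,\omega_j\in\calP_0$. We set $\bS(\mu)=\infty$ if there is no tangent system, or if $\mu\notin\calG$.

\begin{Theorem}\label{T2}
Under Assumptions \ref{A1}, \ref{A2}, and \ref{A4}, the functional $\bS$ attains a finite minimum $S_0$,
$$\log Z_n=-\lambda n\log n-S_0n+o(n),$$
and $\{\mmm\}$ satisfies the large deviation principle in the scale $n$ with the rate function $\bS-S_0$. Moreover, $\bS(\mu)<\infty$ if and only if $\LL(\mu)=\lambda$.
\end{Theorem}

In the following case $\bS$ has a closed form. The Hessian of $k$ may be singular, and $\calM$ may contain curves.

\begin{Corollary}\label{C1}
In the setting of Theorem \ref{T2}, suppose that $\partial_x^2k>0$ and $\partial_y^2k>0$ on $\calM$. Then $\lambda=1$, and for every ground state \eqref{atoms}
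\begin{equation}\label{S-explicit}
\bS(\mu)=\sum_ip_i\log\Big(p_i\sqrt{\frac{A_i}{2\pi}}\Big)+\sum_jq_j\log\Big(q_j\sqrt{\frac{B_j}{2\pi}}\Big),
\end{equation}
where $A_i=\sum_jq_j\,\partial_x^2k(a_i,b_j)$ and $B_j=\sum_ip_i\,\partial_y^2k(a_i,b_j)$.
\end{Corollary}

\begin{proof}
Every $\calN(a,b)$ contains $(2,0)$ and $(0,2)$, so $d=1$. Convergence of the second derivatives in \eqref{tangent} forces $\sigma/\tau\to\kappa\in(0,\infty)$. Hence $P_{ij}$ is a nonnegative quadratic polynomial. If $\bar u_i,\bar v_j$ are the means of $\rho_i,\omega_j$, then
$$\iint P_{ij}\,d\rho_id\omega_j=P_{ij}(\bar u_i,\bar v_j)+\frac\kappa2\partial_x^2k(a_i,b_j)\Var\rho_i+\frac1{2\kappa}\partial_y^2k(a_i,b_j)\Var\omega_j.$$
For $A>0$ we have $H(\rho)+\frac A2\Var\rho\ge\frac12\log\frac A{2\pi}$, with equality for normal laws of variance $1/A$. Drop the terms $P_{ij}(\bar u_i,\bar v_j)\ge 0$, and use this inequality with $A=\kappa A_i$ and with $A=B_j/\kappa$. The terms containing $\kappa$ cancel, and we get ``$\ge$'' in \eqref{S-explicit}. For the reverse inequality take $\xi_i=a_i$, $\eta_j=b_j$, $\sigma=\tau$, and truncated centered normal laws.
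\end{proof}

\begin{Remark}
Under the assumptions of Theorem \ref{T2}, the intermediate scales give nothing further. In a scale $v_n$ with $n\ll v_n\ll n\log n$, the principle holds with the rate function equal to $0$ on $\{\LL=\lambda\}$ and to $\infty$ elsewhere. The lower bound comes from Theorem \ref{T2} and the upper bound from Theorem \ref{T1}. For $n\log n\ll v_n\ll n^2$ the same holds with the set $\calG$, by Theorem \ref{T1} and \eqref{far} below.

When $\bS$ has several minimizers, our theorems do not say how the probability is divided among them.
\end{Remark}

\begin{Remark}
The centers in \eqref{tangent} must be allowed to move. Let $k=((y-x)^2-x^4)^2+x^{10}$, so that $\calM=\{(0,0)\}$ and $d=2$. The choice $\sigma=\tau$, $\xi=\eta=(t\sigma^2)^{1/4}$ gives the tangent polynomial $((v-u)^2-t)^2$ for every $t\ge0$. Compared with $t=0$, the expression in \eqref{S} changes by $t^2-2t\iint(v-u)^2d\rho\,d\omega$. An upper bound on $H(\rho)+H(\omega)$ keeps the last integral away from zero. Thus a small $t>0$ gives a strictly smaller infimum than the principal part $(v-u)^4$.
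\end{Remark}

\section{Applications}
\subsection{}
We begin with the decoupled random matrix model of \cite[Section 2.2]{Bryc}. Let $g$ be a constant multiple of
$$|x-y|^\beta e^{-V(x)-W(y)},\qquad\beta>0,$$
where $V,W$ are real analytic and $V(x)/\log|x|\to\infty$, $W(x)/\log|x|\to\infty$ as $|x|\to\infty$.

\begin{Proposition}
For all such potentials $\lambda=1$, and Theorem \ref{T2} holds with $\bS$ given by \eqref{S-explicit}, where
$$A_i=V''(a_i)+\beta\sum_j\frac{q_j}{(a_i-b_j)^2},\qquad B_j=W''(b_j)+\beta\sum_i\frac{p_i}{(a_i-b_j)^2}.$$
In every ground state, either one factor is a point mass, or each factor has two atoms and $(a_1-b_1)(a_2-b_2)=-(a_1-b_2)(a_2-b_1)$.
\end{Proposition}

\begin{proof}
Assumptions \ref{A1} and \ref{A2} follow from $|x-y|\le(1+|x|)(1+|y|)$. Assumption \ref{A4} holds because $\calM$ misses the diagonal. On $\calM$ the Hessian of $k$ is nonnegative definite, and its off-diagonal entry $-\beta/(x-y)^2$ is nonzero. So its diagonal entries are positive, and Corollary \ref{C1} applies.

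Suppose that $\nu_1$ has two distinct atoms $a_1,a_2$. The equalities $k(a_1,b)=k(a_2,b)$ show that the injective function $b\mapsto(a_1-b)/(a_2-b)$ has constant modulus on $\supp\nu_2$. Hence $\nu_2$ has at most two atoms, and if it has two, this function takes opposite values at them. The same argument applies with the factors exchanged.
\end{proof}

\subsection{}
Let $k(x,y)=(x^2+y^2-1)^2$. Every point mass on the unit circle is a ground state. So is every product measure on the vertices of an inscribed rectangle with sides parallel to the axes.

\begin{Proposition}
For this kernel $\lambda=3/4$, and $\mmm$ converges in distribution to the random measure which equals
$$\tfrac12(\delta_{(1,0)}+\delta_{(-1,0)})\quad\text{or}\quad\tfrac12(\delta_{(0,1)}+\delta_{(0,-1)}),$$
each with probability $1/2$.
\end{Proposition}

\begin{proof}
On the circle $\partial_x^2k=8x^2$ and $\partial_y^2k=8y^2$, so $d(a,b)=1$ if $ab\ne0$. Since $k(1+u,v)=(2u+u^2+v^2)^2$, the polygon at $(1,0)$ has the vertices $(2,0)$ and $(0,4)$. Thus $d(a,b)=4/3$ at the four points on the axes.

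By \eqref{sum}, a minimizer of $\LL$ is carried by these four points. Being a product measure, it is carried by one of the axes. By Theorem \ref{T1}, $\mmm$ concentrates near the set of such measures. The two axes are equally likely by symmetry. Finally, given the absolute values of the coordinates, their signs are independent and fair, so the weights tend to $1/2$.
\end{proof}

\subsection{}
The rate function in the scale $n$ can have a phase transition while $\calG$ and $\LL$ stay fixed. For $\theta\ge0$ let
$$k(x,y)=\big(1+\theta(x-y)^2\big)\big((x^2-1)^2+(y^2-1)^2\big),$$
and let $\mu_*$ be the uniform measure on $\calM=\{-1,1\}^2$.

\begin{Proposition}
There is $\theta_c\in(0,(1+\sqrt3)/2]$ with the following properties. If $\theta<\theta_c$, then $\mmm\to\mu_*$ in probability. If $\theta>\theta_c$, then the probability that $\mmm$ lies in a suitable neighborhood of $\mu_*$ decays exponentially in $n$.
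\end{Proposition}

\begin{proof}
Put $\gamma=2\theta/(1+2\theta)$. On $\calM$ we have $\partial_x^2k=\partial_y^2k=8(1+2\theta)(1-\gamma xy)$. Let
$$\psi(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u)+\tfrac14\log(1-\gamma^2u^2)-\tfrac u2\artanh(\gamma u).$$
If the factors of $\mu\in\calG$ have means $u,v$, then \eqref{S-explicit} gives
$$\bS(\mu)-\bS(\mu_*)=\psi(u)+\psi(v)+\tfrac12(u-v)\big(\artanh(\gamma u)-\artanh(\gamma v)\big).$$
The last term is nonnegative and vanishes for $u=v$.

The ratio $\psi(u)/u^2$ extends to a continuous function of $(u,\gamma)\in[-1,1]\times[0,1)$ which is strictly decreasing in $\gamma$. It is at least $1/2$ for $\gamma=0$, and it equals $1/2-\gamma/2-\gamma^2/4$ at $u=0$. So its minimum over $u$ changes sign at a unique $\gamma_c\in(0,\sqrt3-1]$. For $\gamma<\gamma_c$ the measure $\mu_*$ is the only minimizer of $\bS$, and for $\gamma>\gamma_c$ it is not a minimizer. Now apply Theorem \ref{T2}.
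\end{proof}

\subsection{}
The two theorems do require different amounts of regularity.

\begin{Proposition}
There are kernels satisfying Assumptions \ref{A1} and \ref{A2} of each of the following kinds.
\begin{itemize}
\item[(i)] $k\in C^r(\sR^2)$, for any prescribed finite $r$, and $\{\mmm\}$ satisfies no large deviation principle in the scale $n\log n$.
\item[(ii)] $k\in C^\infty(\sR^2)$, and $\{\mmm\}$ satisfies no large deviation principle in the scale $n$.
\end{itemize}
\end{Proposition}

\begin{proof}
If $\mmm\to\mu$ in probability along a subsequence, then any rate function vanishes at $\mu$. So the principle fails in the scale $v_n$ if, along another subsequence, a fixed neighborhood of $\mu$ has probability at most $e^{-cv_n}$ with $c>0$.

Take $k=V(x)+y^2$, where $V$ vanishes at $0$ and $1$, is positive and smooth elsewhere, and equals $x^2$ for large $|x|$. All coordinates are then independent, and $x_i$ has density proportional to $e^{-nV}$. Let $z_0$ and $z_1$ be the integrals of $e^{-nV}$ over $x<1/2$ and over $x>1/2$. Put $\ell(x)=\sin\log\log(1/|x|)$.

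(i) Fix an even $m\ge r+4$. For small $|x|$ let $V(1+x)=x^m$ and $V(x)=|x|^{m+\ell(x)}$. Then $V\in C^r$ and $z_1\asymp n^{-1/m}$. Let $w_n>0$ be the small solution of $V(w)=1/n$. Since $xV'(x)/V(x)\ge2$ near $0$, we have $z_0\asymp w_n=n^{-1/(m+\ell(w_n))}$.

Along a subsequence with $\ell(w_n)\to1$ we get $\mmm\to\delta_{(0,0)}$. Along a subsequence with $\ell(w_n)\to-1$ we get $\Pr(x_i<1/2)\le n^{-c}$. In the latter case, the probability that at least half of the $x_i$ lie below $1/2$ is at most $2^nn^{-cn/2}$.

(ii) For small $|x|$ let $V(1+x)=e^{-2/|x|}$ and $V(x)=e^{-(2+\ell(x))/|x|}$. Then $V\in C^\infty$. The substitution $x=t/\log n$ gives
$$z_1\log n=4+o(1),\qquad z_0\log n=4+2\ell(1/\log n)+o(1).$$
Thus $\Pr(x_i<1/2)$ has the limit points $1/3$ and $3/5$, and Hoeffding's inequality gives the required bound.
\end{proof}

\section{Auxiliary results and proofs of Theorems \ref{T1} and \ref{T2}}
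We first estimate the probabilities of small balls by a free energy $\FF_n$. Then we compute the variational limits of $\FF_n/\log n$ and of $\FF_n-\lambda\log n$. Assumptions \ref{A1}--\ref{A3} are in force throughout. The positive constants $c,C$ do not depend on $n$, and they may change from line to line.

\subsection{The free energy}
For a Borel set $\Gamma\subset\calP(\sR^2)$ put
$$Z_n(\Gamma)=\int_{\{\mmm\in\Gamma\}}f\,d\xx d\yy.$$
The measure $\mmm$ is the product of the empirical measures $\hat\nu_1$ of $\xx$ and $\hat\nu_2$ of $\yy$. For a product measure $\mu$, let $B(\mu,\delta)$ consist of the product measures whose factors are at bounded Lipschitz distance at most $\delta$ from those of $\mu$.

Since $g\le1$, we have $\sqrt f\le\prod_i\sqrt{g(x_i,y_i)}$. Therefore
\begin{equation}\label{crude}
\int_{\{\sum_{i,j}k(x_i,y_j)\ge t\}}f\,d\xx d\yy\le M^ne^{-t/2}.
\end{equation}
The functional $\mu\mapsto\int k\,d\mu$ is lower semicontinuous and has tight level sets. So it is bounded away from zero on any closed set of product measures which misses $\calG$. Product measures form a closed set, and \eqref{crude} gives
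\begin{equation}\label{far}
Z_n(\Gamma)\le M^ne^{-c_\Gamma n^2},\quad c_\Gamma>0,\quad\text{if $\Gamma$ is closed and $\Gamma\cap\calG=\emptyset$.}
\end{equation}

Fix a compact interval $T$ such that $k\ge1$ outside $T^2$. Choose $t_0\in(0,1)$ such that $k$ is smooth on $\{k<3t_0\}$. Let $\chi$ be smooth and nondecreasing, with $\chi(t)\le t$ for all $t$, $\chi(t)=t$ for $t\le t_0$, and $\chi$ constant on $[2t_0,\infty]$. Then $\tilde k=\chi\circ k$ is smooth, satisfies $\tilde k\le k$, agrees with $k$ near $\calM$, and is positive outside $\calM$.

For $\mu=\nu_1\otimes\nu_2$ carried by $T^2$ define
$$\KK(\mu)=\int\tilde k\,d\mu,\qquad\FF_n(\mu)=n\KK(\mu)+H(\nu_1)+H(\nu_2).$$
For other $\mu$ let $\FF_n(\mu)=\infty$. Recall that on the probability measures carried by a fixed compact interval, $H$ is convex, lower semicontinuous, and bounded from below.

\begin{Lemma}\label{L-upper}
For every product measure $\mu$, every $\delta>0$, and all large $n$,
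$$Z_n(B(\mu,\delta))\le e^{o(n)}\max_{n-\sqrt n\le m\le n}\exp\Big(-m\inf_{B(\mu,2\delta)}\FF_m\Big)+M^ne^{-n^{3/2}/4}.$$
\end{Lemma}

\begin{proof}
Let $D=\{i:(x_i,y_i)\notin T^2\}$. If $|D|>\sqrt n$, then more than $\sqrt n/2$ members of one family lie outside $T$. In this case $\sum k(x_i,y_j)\ge n^{3/2}/2$, and \eqref{crude} gives the last term.

There are $e^{o(n)}$ sets $D$ with $|D|\le\sqrt n$. Fix one, and put $m=n-|D|$. Among the factors of $f$ which involve an index from $D$, keep only $g(x_i,y_i)$, $i\in D$. Their integral is at most $M^{|D|}=e^{o(n)}$. For large $n$, the empirical measure of the remaining variables lies in $B(\mu,2\delta)$. It is therefore enough to prove
\begin{equation}\label{mf}
\int_{T^{2m}\cap\{\hat\mu_m\in B(\mu,2\delta)\}}e^{-m^2\KK(\hat\mu_m)}\,d\xx d\yy\le\exp\Big(-m\inf_{B(\mu,2\delta)}\FF_m+o(m)\Big).
\end{equation}

Put $U_\nu(x)=\int\tilde k(x,y)\nu(dy)$. Take a grid in $T$, including the endpoints, with mesh at most $m^{-2/3}$ and $O(m^{2/3})$ points. Split the domain of integration according to the integers $\lfloor m^2U_{\hat\nu_2}(z)\rfloor$, where $z$ runs over the grid. This gives $e^{o(m)}$ pieces. Consider a piece with integral $w>0$, and let $Q$ be the probability measure on it with density $e^{-m^2\KK(\hat\mu_m)}/w$.

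By symmetry, under $Q$ every $x_i$ has the law $\nu_1=E_Q\hat\nu_1$, and every $y_j$ has the law $\nu_2=E_Q\hat\nu_2$. Balls are convex, so $\nu_1\otimes\nu_2\in B(\mu,2\delta)$. On our piece $|U_{\hat\nu_2}-U_{\nu_2}|\le m^{-2}$ at the grid points. The second derivatives of the $U_\nu$ are uniformly bounded, so linear interpolation gives $|U_{\hat\nu_2}-U_{\nu_2}|\le Cm^{-4/3}$ on $T$. Hence
$$E_Q\KK(\hat\mu_m)=E_Q\int U_{\hat\nu_2}\,d\hat\nu_1\ge\KK(\nu_1\otimes\nu_2)-Cm^{-4/3}.$$
Subadditivity of the Shannon entropy $-H$ gives $H(Q)\ge mH(\nu_1)+mH(\nu_2)$. Therefore
$$-\log w=m^2E_Q\KK(\hat\mu_m)+H(Q)\ge m\FF_m(\nu_1\otimes\nu_2)-Cm^{2/3}.$$
Summing over the pieces we get \eqref{mf}.
\end{proof}

Call a sequence of product measures $\mu_n$ \emph{regular} if there is $C$ such that, for all large $n$, both factors have densities bounded by $n^C$, and $k\le C/n$ on $\supp\mu_n$. For large $n$ such a measure is carried by $T^2$, and $\tilde k=k$ on its support.

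\begin{Lemma}\label{L-lower}
If $\mu_n$ is regular and $\mu_n\in B(\mu,\delta)$ for all large $n$, then
$$Z_n(B(\mu,2\delta))\ge\exp\big(-n\FF_n(\mu_n)-o(n)\big).$$
\end{Lemma}

\begin{proof}
Let $f_1,f_2$ be the densities of the factors of $\mu_n$. Under $Q$, let all coordinates be independent, with $x_i$ of density $f_1$ and $y_j$ of density $f_2$. Put
$$\Xi=\sum_{i,j}k(x_i,y_j)+\sum_i\log f_1(x_i)+\sum_j\log f_2(y_j).$$
Then $E_Q\Xi=n\FF_n(\mu_n)$, and
$$Z_n(B(\mu,2\delta))\ge E_Q\big[e^{-\Xi};\ \mmm\in B(\mu,2\delta)\big].$$
The terms of the double sum have at most $2n^3$ nonzero covariances, each of size $O(n^{-2})$. Also $\int_Tf_l\log^2f_l=O(\log^2n)$ for $l=1,2$. Thus $\Var_Q\Xi=O(n\log^2n)$.

The law of large numbers for empirical measures holds uniformly over the laws on $T$. Together with Chebyshev's inequality, it shows that the event $\{\Xi\le E_Q\Xi+n^{2/3},\ \mmm\in B(\mu,2\delta)\}$ has $Q$-probability tending to one. The lemma follows.
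\end{proof}

\subsection{Divided differences}
The first inequality below limits the widths of the clusters. The second one will prevent a cluster from splitting.

\begin{Lemma}\label{L-dd}
Let $I,J$ be intervals such that on $I\times J$ the function $k$ is smooth and $|\partial_x^r\partial_y^sk|\ge c_0>0$. Let $X\in I$ and $Y\in J$ be independent, with densities bounded by $1/\sigma$ and $1/\tau$. Then
\begin{equation}\label{dd1}
Ek(X,Y)\ge c\,\sigma^r\tau^s,
\end{equation}
where $c$ depends only on $c_0,r,s$. The bound on the density of $X$ is not needed if $r=0$, nor that for $Y$ if $s=0$. If $r\ge1$ and $X'$ is an independent copy of $X$, then also
\begin{equation}\label{dd2}
Ek(X,Y)\ge c\,\sigma^{r-1}\tau^s\,E|X-X'|.
\end{equation}
\end{Lemma}

\begin{proof}
Take independent copies $X_0,\dots,X_r$ and $Y_0,\dots,Y_s$. The mean value theorem for divided differences, applied in each variable, gives
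\begin{equation}\label{dd3}
\sum_{i=0}^r\sum_{j=0}^s\frac{k(X_i,Y_j)}{\prod_{i'\ne i}|X_i-X_{i'}|\prod_{j'\ne j}|Y_j-Y_{j'}|}\ge\frac{c_0}{r!s!}.
\end{equation}
Put $\eps=1/(8(r+s+1)^2)$. Let $\Omega$ be the event that $|X_i-X_{i'}|\ge\eps\sigma$ and $|Y_j-Y_{j'}|\ge\eps\tau$ for all $i\ne i'$ and $j\ne j'$. Each of these conditions fails with probability at most $2\eps$, even given all variables but one of the two involved. Hence $\Pr(\Omega)\ge3/4$. On $\Omega$ the denominators in \eqref{dd3} are at least $(\eps\sigma)^r(\eps\tau)^s$. Since $k\ge0$, taking expectations proves \eqref{dd1}.

Let $r\ge1$. Each $X_i$ is at distance at least $|X_0-X_1|/2$ from $X_0$ or from $X_1$. So on $\Omega$ the denominators are at least $\frac12(\eps\sigma)^{r-1}(\eps\tau)^s|X_0-X_1|$. We have $\Pr(\Omega\mid X_0,X_1)\ge3/4$ whenever $|X_0-X_1|\ge\eps\sigma$. Thus
$$E\big[|X_0-X_1|;\Omega\big]\ge\tfrac34\big(E|X_0-X_1|-\eps\sigma\big).$$
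The density bound gives $E|X_0-X_1|\ge\sigma/4\ge2\eps\sigma$, and \eqref{dd2} follows.
\end{proof}

\subsection{The scale $n\log n$}
In parts (i) of Theorems \ref{T3} and \ref{T4}, the index $n$ may run through any subsequence of the integers.

\begin{Theorem}\label{T3}
Let $\mu=\nu_1\otimes\nu_2\in\calG$.
\begin{itemize}
\item[(i)] If $\mu_n\to\mu$, then $\liminf\FF_n(\mu_n)/\log n\ge\LL(\mu)$.
\item[(ii)] For all $\delta>0$ and $t>\LL(\mu)$ there is a regular sequence $\mu_n$, eventually in $B(\mu,\delta)$, with $\limsup\FF_n(\mu_n)/\log n\le t$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) We may assume that $\FF_n(\mu_n)/\log n$ has a finite limit $L$. Since $H$ is bounded from below,
\begin{equation}\label{Ksmall}
\KK(\mu_n)=O(n^{-1}\log n).
\end{equation}
Let $(X_n,Y_n)$ have the law $\mu_n$, with marginal densities $f_1,f_2$. Put
$$U_n=\min\Big(1,\frac{\log^+f_1(X_n)}{\log n}\Big),\qquad V_n=\min\Big(1,\frac{\log^+f_2(Y_n)}{\log n}\Big).$$
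Along a subsequence, $(X_n,U_n)$ and $(Y_n,V_n)$ converge in distribution to pairs $(X,U)$ and $(Y,V)$, which we take independent. From $z\log z\ge-1/e$ we get $\FF_n(\mu_n)\ge(EU_n+EV_n)\log n-C$. Hence $L\ge EU+EV$.

Let $(a,u)$ and $(b,v)$ lie in the supports of $(X,U)$ and $(Y,V)$, so that $(a,b)\in\calM$. We show that $ru+sv\ge1$ for every $(r,s)\in\calN(a,b)$. If not, choose $u'>u$ and $v'>v$ with $ru'+sv'<1$. Choose open intervals $I\ni a$ and $J\ni b$ such that on $I\times J$ we have $\tilde k=k$ and Lemma \ref{L-dd} applies.

The independent events $\{X_n\in I,U_n<u'\}$ and $\{Y_n\in J,V_n<v'\}$ have probabilities bounded away from zero for large $n$. If $r\ge1$ then $u'<1$, so given the first event the density of $X_n$ is at most $Cn^{u'}$. The analogous bound holds for $Y_n$ if $s\ge1$. Now \eqref{dd1} gives $\KK(\mu_n)\ge cn^{-ru'-sv'}$, which contradicts \eqref{Ksmall}.

Thus almost surely $rU+sV\ge1$ for all $(r,s)\in\calN(X,Y)$. Condition on $(X,Y)$ and use independence. This shows that the functions $\alpha_1(x)=E(U\mid X=x)$ and $\alpha_2(y)=E(V\mid Y=y)$ form an admissible pair. Therefore $\LL(\mu)\le EU+EV\le L$.

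(ii) Choose an admissible pair and $\eps>0$ with $\int\alpha_1d\nu_1+\int\alpha_2d\nu_2<t-2\eps$. Sample $a_1,\dots,a_N$ from $\nu_1$ and $b_1,\dots,b_N$ from $\nu_2$, all independently. Almost surely, every $(a_i,b_j)$ lies in $\calM$ and satisfies \eqref{adm}. By the law of large numbers we can fix $N$ and such a sample with joint empirical measure in $B(\mu,\delta/2)$ and with
$$\frac1N\sum_i\alpha_1(a_i)+\frac1N\sum_j\alpha_2(b_j)<t-2\eps.$$

Let the first factor of $\mu_n$ be the average of the uniform laws on the intervals $[a_i,a_i+n^{-\alpha_1(a_i)-\eps}]$. Define the second factor in the same way from $b_j$ and $\alpha_2$. Expand $k$ at $(a_i,b_j)$ with a remainder of order at least $1/\eps$. By \eqref{adm}, every term is $O(1/n)$ on the corresponding rectangle, and so is the remainder. Thus $\mu_n$ is regular. By convexity of $H$ we have $\FF_n(\mu_n)\le t\log n+C$.
\end{proof}

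\subsection{The scale $n$}
In this subsection Assumption \ref{A4} holds.

\begin{Lemma}\label{L-type}
For $(a,b)\in\calM$, the set $\calN(a,b)$ meets both coordinate axes. The point $(d(a,b),d(a,b))$ is a convex combination, with positive weights, of one or two points of $\calN(a,b)$. The number $d$ is finite and rational, and every ground state has finite support.
\end{Lemma}

\begin{proof}
Fix $b$, and consider the set of points near which $k(\cdot,b)$ vanishes identically. It is open and bounded, and it is closed by analyticity near $\calM$. So it is empty. Hence the zeros of $k(\cdot,b)$ have finite order, and by compactness there are finitely many of them. The same is true of $k(a,\cdot)$. This proves the first and the last assertions.

The unbounded edges of the Newton polygon therefore lie on the axes. So the diagonal meets its boundary at a vertex or on a bounded edge. All vertices belong to $\calN(a,b)$, which gives the remaining assertions.
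\end{proof}

\begin{Lemma}\label{L-quant}
There is a constant $C$ with the following property. Let $X,Y\in T$ be independent with densities $f_1,f_2$, and put $K=E\tilde k(X,Y)$. Let $\phi_1,\phi_2$ be the quantile functions of $\log f_1(X)$ and $\log f_2(Y)$. Then $K>0$, and
\begin{equation}\label{quant}
\phi_1(p)+\phi_2(q)\ge-\lambda\log K+2\log(pq)-C,\qquad0<p,q<1.
\end{equation}
\end{Lemma}

\begin{proof}
Suppose first that $f_1\le1/\sigma$ and $f_2\le1/\tau$, so that $\sigma,\tau\le|T|$. We show that
\begin{equation}\label{rect}
K\ge c(\sigma\tau)^d.
\end{equation}
Cover $T^2$ by a fixed number $N$ of open rectangles of two kinds. On those of the first kind, $\tilde k$ is bounded away from zero. One of the second kind is a neighborhood of a point $(a,b)\in\calM$, on which $\tilde k=k$ and Lemma \ref{L-dd} applies to the one or two points from Lemma \ref{L-type}.

One of the rectangles has probability at least $1/N$. If it is of the first kind, \eqref{rect} is clear. Otherwise we condition on it, which preserves independence and multiplies the densities by at most $N$. A weighted geometric mean of the inequalities \eqref{dd1} gives $K\ge c(\sigma\tau)^{d(a,b)}$. This implies \eqref{rect}, because $d(a,b)\le d$ and $\sigma\tau$ is bounded.

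In general, condition on the events $\{\log f_1(X)\le\phi_1(p)\}$ and $\{\log f_2(Y)\le\phi_2(q)\}$. Their probabilities are at least $p$ and $q$, so \eqref{rect} gives
$$K\ge c\,pq\,\big(pq\,e^{-\phi_1(p)-\phi_2(q)}\big)^d.$$
Take logarithms and use $1+\lambda\le2$.
\end{proof}

Integrating \eqref{quant} over $p$ and $q$, we see that whenever $\FF_n(\mu)$ is finite,
\begin{equation}\label{Flow}
\FF_n(\mu)-\lambda\log n\ge n\KK(\mu)-\lambda\log\big(n\KK(\mu)\big)-C\ge-C'.
\end{equation}

\begin{Theorem}\label{T4}
Let $\mu$ be the ground state \eqref{atoms}.
\begin{itemize}
\item[(i)] If $\mu_n\to\mu$, then $\liminf(\FF_n(\mu_n)-\lambda\log n)\ge\bS(\mu)$.
\item[(ii)] For every real $t>\bS(\mu)$ there is a regular sequence $\mu_n\to\mu$, defined for all large $n$, with $\limsup(\FF_n(\mu_n)-\lambda\log n)\le t$.
\end{itemize}
\end{Theorem}

\begin{proof}
Choose a point on each axis in every $\calN(a_i,b_j)$, and let $m$ be the largest coordinate of these points. Given sequences $\xi_i\to a_i$, $\eta_j\to b_j$ and $\sigma,\tau>0$ indexed by $n$, write
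$$k_{ij,n}(u,v)=n\,k(\xi_i+\sigma u,\eta_j+\tau v),$$
and let $R_{ij,n}$ be its Taylor polynomial of degree $m$ at the origin. Suppose that
\begin{equation}\label{widths}
\sigma^m+\tau^m=O(1/n).
\end{equation}
Then the derivatives of $k_{ij,n}$ of order greater than $m$ tend to zero locally uniformly. Consequently,
\begin{equation}\label{taylor}
k_{ij,n}-R_{ij,n}\to0\quad\text{locally uniformly, with all derivatives.}
\end{equation}

(i) By \eqref{Flow} we may assume that $\FF_n(\mu_n)-\lambda\log n$ has a finite limit $L$. We pass to subsequences freely. Let $(X,Y)$ have the law $\mu_n$, with marginal densities $f_1,f_2$, and write $K=\KK(\mu_n)$. By \eqref{Flow}, $nK$ stays in a compact subset of $(0,\infty)$.

We choose the widths by means of the entropy:
$$\sigma=\exp\big(-E\log f_1(X)\big),\qquad\tau=n^{-\lambda}/\sigma.$$
Then $(\sigma\tau)^{-d}=n$. With $G_1=\log(\sigma f_1(X))$ and $G_2=\log(\tau f_2(Y))$ we have
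\begin{equation}\label{split}
\FF_n(\mu_n)-\lambda\log n=nK+EG_1+EG_2.
\end{equation}
Here $EG_1=0$, so $EG_2$ is bounded. By \eqref{quant}, the quantile functions $\psi_1,\psi_2$ of $G_1,G_2$ satisfy $\psi_1(p)+\psi_2(q)\ge2\log(pq)-C$. Integrating out one variable, we get $\psi_l(p)\ge2\log p-C$ for $l=1,2$. Therefore
\begin{equation}\label{UI}
G_1^-,\ G_2^-\text{ are uniformly integrable, and }E|G_1|+E|G_2|\le C.
\end{equation}

The proofs of the two Claims below follow the present proof.

\begin{Claim}\label{Cl-tight}
The widths satisfy \eqref{widths}. There are disjoint open intervals $I_i\ni a_i$, disjoint open intervals $J_j\ni b_j$, and sequences $\xi_i\to a_i$, $\eta_j\to b_j$ with the following properties. On each $I_i\times J_j$ we have $\tilde k=k$. The laws $\rho_{i,n}$ of $(X-\xi_i)/\sigma$ given $X\in I_i$ are tight. So are the laws $\omega_{j,n}$ of $(Y-\eta_j)/\tau$ given $Y\in J_j$.
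\end{Claim}

We have $\Pr(X\in I_i)\to p_i$ and $\Pr(Y\in J_j)\to q_j$. On the event $X\in I_i$, the logarithm of the density of $\rho_{i,n}$ at $(X-\xi_i)/\sigma$ equals $G_1-\log\Pr(X\in I_i)$. So $H(\rho_{i,n})$ is bounded by \eqref{UI}, and likewise $H(\omega_{j,n})$. We may assume that
$$\rho_{i,n}\to\rho_i,\quad\omega_{j,n}\to\omega_j,\quad H(\rho_{i,n})\to h_i,\quad H(\omega_{j,n})\to h_j'.$$
The events $X\notin\bigcup I_i$ and $Y\notin\bigcup J_j$ have probabilities tending to zero. Hence \eqref{UI} gives
\begin{equation}\label{ent}
\liminf(EG_1+EG_2)\ge\sum_ip_i(\log p_i+h_i)+\sum_jq_j(\log q_j+h_j').
\end{equation}

\begin{Claim}\label{Cl-ent}
Each $\rho_i$ is absolutely continuous. For every $\eps>0$ there is $\rho_i^\eps\in\calP_0$ with $\rho_i^\eps\le(1+\eps)\rho_i$ and $H(\rho_i^\eps)\le h_i+\eps$. The same holds for $\omega_j$ and $h_j'$.
\end{Claim}

Next we produce a tangent system. Since $\tilde k\ge0$,
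\begin{equation}\label{energy}
nK\ge\sum_{i,j}\Pr(X\in I_i)\Pr(Y\in J_j)\iint k_{ij,n}\,d\rho_{i,n}d\omega_{j,n}.
\end{equation}
In particular, these integrals are bounded. Fix a norm on the polynomials of degree at most $m$, and suppose that $\|R_{ij,n}\|\to\infty$ along a subsequence. By \eqref{taylor}, a further subsequence of $k_{ij,n}/\|R_{ij,n}\|$ converges locally uniformly to a nonzero nonnegative polynomial. By Fatou's lemma for weakly convergent measures, its integral against $\rho_i\otimes\omega_j$ is zero. This is impossible, since $\rho_i\otimes\omega_j$ is absolutely continuous.

We may therefore assume that $R_{ij,n}\to P_{ij}$ for all $i,j$. By \eqref{taylor}, $(P_{ij})$ is a tangent system. Inequality \eqref{energy} and Claim \ref{Cl-ent} give
$$\liminf nK\ge\sum_{i,j}p_iq_j\iint P_{ij}\,d\rho_id\omega_j\ge\frac1{(1+\eps)^2}\sum_{i,j}p_iq_j\iint P_{ij}\,d\rho_i^\eps d\omega_j^\eps.$$
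Recall that $nK$ is bounded. Combining the last inequality with \eqref{split} and \eqref{ent}, we get $\bS(\mu)\le L+C\eps$ for $0<\eps<1$. This proves (i).

(ii) Choose a tangent system $(P_{ij})$ and $\rho_i,\omega_j\in\calP_0$ for which the expression in \eqref{S} is less than $t$. The sequence in \eqref{tangent} may be very sparse, and we have to replace it by one with $(\sigma\tau)^{-d}=n$ for every large $n$.

We use the curve selection lemma, see \cite[Section 1]{DM}. It says that if $\Sigma\subset\sR^N$ is semianalytic and $z\in\overline\Sigma\setminus\Sigma$, then there is a continuous path $\gamma:[0,1]\to\sR^N$ with $\gamma(0)=z$ and $\gamma((0,1])\subset\Sigma$.

Write $d=d_1/d_2$ with positive integers $d_1,d_2$. Consider the variables $\eps,\sigma,\tau,\xi_i,\eta_j$ and $c_{ij}^{rs}$, where $r+s\le m$. Let $z$ be the point with
$$\eps=\sigma=\tau=0,\quad\xi_i=a_i,\quad\eta_j=b_j,\quad c_{ij}^{rs}=\partial_u^r\partial_v^sP_{ij}(0,0).$$
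Let $\Sigma$ be the subset of a small ball around $z$ defined by
$$\eps,\sigma,\tau>0,\qquad\eps^{d_2}=(\sigma\tau)^{d_1},\qquad\eps\,c_{ij}^{rs}=\sigma^r\tau^s\,\partial_x^r\partial_y^sk(\xi_i,\eta_j).$$
This set is semianalytic by Assumption \ref{A4}, and $z\in\overline\Sigma\setminus\Sigma$ by \eqref{tangent}.

Along the path $\gamma$, the coordinate $\eps$ is continuous and vanishes only at the initial point. So for every large $n$ there is a point of the path with $\eps=1/n$, and these points tend to $z$. At these points $\sigma\tau=n^{-\lambda}$ and $R_{ij,n}\to P_{ij}$. The boundedness of the $c_{ij}^{rs}$ which correspond to the chosen axis points gives \eqref{widths}. By \eqref{taylor}, $k_{ij,n}\to P_{ij}$ locally uniformly.

Let the first factor of $\mu_n$ be the mixture, with weights $p_i$, of the images of $\rho_i$ under $u\mapsto\xi_i+\sigma u$. Define the second factor in the same way from $q_j,\omega_j,\eta_j,\tau$. Then $\mu_n\to\mu$, and $k=O(1/n)$ on $\supp\mu_n$. The sequence is regular because $\sigma,\tau\ge n^{-\lambda}$ for large $n$. The components of each mixture eventually have disjoint supports, and the two dilations add $-\log(\sigma\tau)=\lambda\log n$ to the sum of the entropies. Therefore $\FF_n(\mu_n)-\lambda\log n$ converges to the chosen value of the expression in \eqref{S}.
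\end{proof}

\begin{proof}[Proof of Claim \ref{Cl-tight}]
In each $\calN(a_i,b_j)$ mark the two chosen axis points and the one or two points from Lemma \ref{L-type}. Take the intervals so short that on $I_i\times J_j$ we have $\tilde k=k$ and the marked derivatives are bounded away from zero.

By \eqref{UI}, $\Pr(G_l>w)\le C/w$. So for a large fixed $w$ and all large $n$, the events
$$\{X\in I_i,\ G_1\le w\},\qquad\{Y\in J_j,\ G_2\le w\}$$
have probabilities at least $p_i/2$ and $q_j/2$. Given these events, the densities of $X$ and $Y$ are at most $C_w/\sigma$ and $C_w/\tau$, and the mean of $k(X,Y)$ is $O(1/n)$. Thus \eqref{dd1} gives
\begin{equation}\label{marked}
n\sigma^r\tau^s=O(1)\quad\text{for every marked }(r,s).
\end{equation}
The axis points yield \eqref{widths}.

Now consider the points from Lemma \ref{L-type}. The weighted geometric mean of their quantities $n\sigma^r\tau^s$ is
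$$n(\sigma\tau)^{d(a_i,b_j)}=n^{1-d(a_i,b_j)/d}\ge1.$$
By \eqref{marked}, each of these quantities is therefore bounded away from zero. At least one of the points has $r\ge1$, and we apply \eqref{dd2} to it. We find that $E|X-X'|\le C_w\sigma$ for two independent copies, each conditioned on $\{X\in I_i,G_1\le w\}$.

Since $w$ can be arbitrarily large, $(X-X')/\sigma$ is tight when the copies are conditioned only on lying in $I_i$. Let $\xi_i$ be a median of this conditional law. The law tends to $\delta_{a_i}$, so $\xi_i\to a_i$. The symmetrization inequality $\Pr(|X-\xi_i|\ge z)\le2\Pr(|X-X'|\ge z)$ shows that $\rho_{i,n}$ is tight. The argument for $Y$ is the same, with a point which has $s\ge1$.
\end{proof}

\begin{proof}[Proof of Claim \ref{Cl-ent}]
Let $z$ be large, with $\rho_i(\{-z,z\})=0$, and denote conditioning on $[-z,z]$ by the superscript $(z)$. Put $w_n=\rho_{i,n}([-z,z])$, so that $w_n\to w=\rho_i([-z,z])$. If $\phi_n$ is the density of $\rho_{i,n}$, then
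$$H(\rho_{i,n})=w_nH\big(\rho_{i,n}^{(z)}\big)+w_n\log w_n+\int_{|u|>z}\phi_n\log\phi_n\,du.$$
By tightness and \eqref{UI}, the last integral is at least $-\delta(z)$, where $\delta(z)$ does not depend on $n$ and tends to zero as $z\to\infty$. Lower semicontinuity of $H$ on $\calP([-z,z])$ gives
$$wH\big(\rho_i^{(z)}\big)+w\log w\le h_i+\delta(z).$$
Hence $\rho_i$ is absolutely continuous, and $\limsup H(\rho_i^{(z)})\le h_i$ as $z\to\infty$ through such values.

Fix a large $z$, and condition $\rho_i^{(z)}$ on the set where its density is at most $N$. The result belongs to $\calP_0$, and by dominated convergence its entropy tends to $H(\rho_i^{(z)})$ as $N\to\infty$. For large $z$ and $N$ it has both required properties.
\end{proof}

\subsection{From balls to the large deviation principle}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Let $(s_n,c_n,\JJ)$ stand for $(\log n,0,\LL)$ in the case of Theorem \ref{T1}, and for $(1,\lambda\log n,\bS)$ in the case of Theorem \ref{T2}. Put
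$$\Lambda_n(\Gamma)=-\frac{\log Z_n(\Gamma)+nc_n}{ns_n}.$$
Fix $\mu\in\calG$. Lemma \ref{L-lower} and parts (ii) of Theorems \ref{T3} and \ref{T4} give
\begin{equation}\label{loc1}
\limsup_{n\to\infty}\Lambda_n(B(\mu,\delta))\le\JJ(\mu)\quad\text{for every }\delta>0.
\end{equation}

Let $t<\JJ(\mu)$. There is $\delta>0$ such that $\FF_m\ge c_m+ts_m$ on $B(\mu,2\delta)$ for all large $m$; otherwise a diagonal sequence would contradict the corresponding part (i). Uniformly for $n-\sqrt n\le m\le n$ we have $m(c_m+ts_m)=n(c_n+ts_n)+o(n)$. So Lemma \ref{L-upper} gives
\begin{equation}\label{loc2}
\lim_{\delta\to0}\liminf_{n\to\infty}\Lambda_n(B(\mu,\delta))\ge\JJ(\mu).
\end{equation}
If $\mu'\in B(\mu,\delta/2)$, then $B(\mu',\delta/2)\subset B(\mu,\delta)$. Thus \eqref{loc1} and \eqref{loc2} imply that $\JJ$ is lower semicontinuous on $\calG$. Since $\JJ=\infty$ outside the compact set $\calG$, its level sets are compact.

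For open $\Gamma$, \eqref{loc1} gives $\limsup\Lambda_n(\Gamma)\le\inf_\Gamma\JJ$. Now let $\Gamma$ be closed, and let $t<\inf_\Gamma\JJ$. We may assume that $\Gamma$ consists of product measures. By \eqref{loc2}, the compact set $\Gamma\cap\calG$ is covered by the relative interiors of finitely many balls $B$ with $\liminf\Lambda_n(B)\ge t$. The rest of $\Gamma$ is closed and misses $\calG$, so it is negligible by \eqref{far}. Therefore $\liminf\Lambda_n(\Gamma)\ge\inf_\Gamma\JJ$.

Taking $\Gamma=\calP(\sR^2)$, we get
$$-\frac{\log Z_n+nc_n}{ns_n}\to\min\JJ.$$
If this minimum is finite, division by $Z_n$ gives the large deviation principle in the scale $ns_n$ with the rate function $\JJ-\min\JJ$. Since $\min\LL=\lambda$, Theorem \ref{T1} follows.

In the case of Theorem \ref{T2}, the functional $\bS$ is bounded from below by \eqref{Flow} and Theorem \ref{T4}(ii). It remains to show that $\{\bS<\infty\}$ is the nonempty set $\{\LL=\lambda\}$.

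If $\bS(\mu)<\infty$, then Theorem \ref{T4}(ii) provides $\mu_n\to\mu$ with $\FF_n(\mu_n)\le\lambda\log n+C$. By Theorem \ref{T3}(i), $\LL(\mu)=\lambda$.

Conversely, let $\LL(\mu)=\lambda$, with $\mu$ as in \eqref{atoms}. The linear program which defines $\LL(\mu)$ is finite dimensional, so it has an optimal pair. By \eqref{sum}, this pair satisfies $\alpha_1(a_i)+\alpha_2(b_j)=\lambda$ for all $i,j$. Hence $\alpha_1$ and $\alpha_2$ are constant on the atoms. Both constants are positive, because $\calN(a_i,b_j)$ meets both axes. Take $\xi_i=a_i$, $\eta_j=b_j$, $\sigma=n^{-\alpha_1}$, and $\tau=n^{-\alpha_2}$. By \eqref{adm} and Taylor's formula, \eqref{tangent} holds with $P_{ij}$ equal to the sum of the Taylor terms of $k$ at $(a_i,b_j)$ for which $r\alpha_1+s\alpha_2=1$. Thus a tangent system exists, and $\bS(\mu)<\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} K. B. Athreya and C.-R. Hwang, Gibbs measures asymptotics, \emph{Sankhy\=a A} 72 (2010), 191--207.
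\bibitem{BG} G. Ben Arous and A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, \emph{Probab. Theory Related Fields} 108 (1997), 517--542.
\bibitem{Berman} R. J. Berman, On large deviations for Gibbs measures, mean energy and Gamma-convergence, \emph{Constr. Approx.} 48 (2018), 3--30.
\bibitem{BGK} G. Borot, A. Guionnet and K. K. Kozlowski, Large-$N$ asymptotic expansion for mean field models with Coulomb gas interaction, \emph{Int. Math. Res. Not.} (2015); arXiv:1312.6664.
\bibitem{Bras} P. Bras, Convergence rates of Gibbs measures with degenerate minimum, \emph{Bernoulli} 28 (2022); arXiv:2101.11557.
\bibitem{Bryc} W. Bryc, Large deviations of empirical measures under symmetric interaction, \emph{J. Theoret. Probab.} 16 (2003), 935--955.
\bibitem{CCW} A. Carbery, M. Christ and J. Wright, Multidimensional van der Corput and sublevel set estimates, \emph{J. Amer. Math. Soc.} 12 (1999), 981--1015.
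\bibitem{CGZ} D. Chafa\"{\i}, N. Gozlan and P.-A. Zitt, First-order global asymptotics for confined particles with singular pair repulsion, \emph{Ann. Appl. Probab.} 24 (2014), 2371--2413.
\bibitem{CD} S. Chatterjee and A. Dembo, Nonlinear large deviations, \emph{Adv. Math.} 299 (2016), 396--450.
\bibitem{Csiszar} I. Csisz\'ar, Sanov property, generalized $I$-projection and a conditional limit theorem, \emph{Ann. Probab.} 12 (1984), 768--793.
\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{DLR} P. Dupuis, V. Laschos and K. Ramanan, Large deviations for configurations generated by Gibbs distributions with energy functionals consisting of singular interaction and weakly confining potentials, \emph{Electron. J. Probab.} 25 (2020); arXiv:1511.06928.
\bibitem{Hwang} C.-R. Hwang, Laplace's method revisited: weak convergence of probability measures, \emph{Ann. Probab.} 8 (1980), 1177--1182.
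\bibitem{LS} T. Lebl\'e and S. Serfaty, Large deviation principle for empirical fields of log and Riesz gases, \emph{Invent. Math.} 210 (2017), 645--757.
\bibitem{Mariani} M. Mariani, A $\Gamma$-convergence approach to large deviations, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 18 (2018); arXiv:1204.0640.
\bibitem{PS} D. H. Phong and E. M. Stein, The Newton polyhedron and oscillatory integral operators, \emph{Acta Math.} 179 (1997), 105--152.
\bibitem{PSS} D. H. Phong, E. M. Stein and J. Sturm, Multilinear level set operators, oscillatory integral operators, and Newton polyhedra, \emph{Math. Ann.} 319 (2001), 573--596.
\bibitem{Varchenko} A. N. Varchenko, Newton polyhedra and estimation of oscillating integrals, \emph{Funct. Anal. Appl.} 10 (1976), 175--196.
\bibitem{Villain} J. Villain, R. Bidaux, J.-P. Carton and R. Conte, Order as an effect of disorder, \emph{J. Physique} 41 (1980), 1263--1272.
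\end{thebibliography}

\end{document}
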